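# Selective sampling for single-index models: Why choosing what to label does not close the computational gap

Claude

*Autonomous unpublished manuscript*

## Abstract

About $d$ labels determine the hidden direction of a Gaussian single-index model, yet efficient algorithms are believed to need $d^{k/2}$, where $k$ is the generative exponent of the link. The gap disappears when the learner may synthesize its inputs, so one might hope to close it by choosing which natural inputs to label. We prove that selective sampling does no better than passive learning. For every link satisfying a mild continuity condition and every $a\ge1$, a polynomial-time selective sampler with $\tilde O(d^a)$ labels can be converted into a polynomial-time passive learner with $\tilde O(d^a)$ samples. The reduction is unconditional, preserves the link, and allows arbitrary adaptive selection from streams of any polynomial length. We also prove a $d^{k/2-o(1)}$ lower bound in the active statistical query model, answering a question of Balcan and Feldman. Both results rest on a moment bound showing that a random projection erases selection bias.

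## 1 Introduction

A laboratory that screens compounds can list candidates almost for free, but it pays for every assay. Suppose that the response depends on the $d$ features of a candidate only through one unknown direction. This is a single-index model, and the laboratory would like to find the direction with few assays and a feasible amount of computation.

For randomly sampled Gaussian inputs, Damian, Pillaud-Vivien, Lee and Bruna [5] identified the parameter that governs this task, the *generative exponent* $k$. They showed that $\tilde O(d)$ samples suffice statistically and that $\tilde O(d^{\max(1,k/2)})$ suffice in polynomial time. They also showed that statistical query and low-degree algorithms need about $d^{k/2}$. For $k\ge3$, efficiency thus appears to cost a polynomial factor in labels.

Control over the inputs can remove this cost. Membership queries give large computational savings for index models [7], and a large random shift of the inputs already makes single-index models easy [4]. Active learning sits between these settings and passive learning, since the learner chooses inputs but only among those it has observed. It is known to give good statistical guarantees for single-index regression [10, 12]. To our knowledge, it has been open whether it lowers the number of labels that an *efficient* learner needs.

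Existing lower bounds do not decide this question. Those for active testing and learning of halfspaces [1, 8] are information-theoretic, and no such argument can go beyond $\tilde O(d)$ labels here. One can transfer passive hardness by labeling everything the learner sees, but this gives nothing once it sees $d^{k/2}$ points. Balcan and Feldman [2] introduced a statistical query (SQ) model of active learning, and asked for an active analogue of the SQ lower-bound techniques and for meaningful bounds based on it.

We make three contributions.

1. We convert any efficient selective sampler for a regular single-index model into an efficient passive learner for the same link, with the same number of labels up to logarithmic factors (Theorem 1). No hardness assumption is needed.
2. We prove the corresponding equivalence for detecting a signal under arbitrary labeling rules, including multi-index models (Theorem 2).
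3. We prove an active SQ lower bound for every link, with explicit dependence on the amount of unlabeled data (Theorem 3).

The reductions cover all stream-based learners and all learners that query a fixed pool greedily by a score computed from the labeled data. For these learners, access to unlabeled data leaves the dimension exponent of efficient learning unchanged.

## 2 Active learning for single-index models

Write $\gamma_d$ for the standard Gaussian law on $\mathbb R^d$. A *link* is the law of a pair $(Z,Y)$ of dependent real random variables with $Z\sim\gamma_1$. For a unit vector $w$, the model $P_w$ draws $x\sim\gamma_d$ and then draws $y$ from the law of $Y$ given $Z=\langle w,x\rangle$. Under the null model $P_0$, the variables $x$ and $y$ have the same marginals but are independent. The *overlap* of a nonzero vector $u$ with $w$ is $|\langle u,w\rangle|/\|u\|$.

**Collecting labels by selective sampling.** An *$(n,N,T)$-learner* is a randomized algorithm that runs for $n$ rounds. In each round it

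1. receives a fresh pool $x_1,\dots,x_N$ drawn i.i.d. from $\gamma_d$;
2. chooses an index $I$, using this pool and everything it has seen before;
3. receives the label of $x_I$.

Its running time on every input is at most $T$. We count arithmetic operations on real numbers and random draws, and assume $N\ge2$ and $T\ge nNd$.

This definition includes every stream-based learner [3] that inspects at most $N$ points in total. Appendix A.1 shows that it also captures greedy querying of one fixed pool, as in uncertainty sampling or farthest-point selection.

**The query density.** A *history* records the pools, coins and labels of the completed rounds. Given a history, the next queried point has density
$$
h(x)=\sum_{j=1}^N\Pr(I=j\mid x_j=x)
$$
with respect to $\gamma_d$. Thus $0\le h\le N$ and $\mathbb E_{\gamma_d}h=1$.

**Active statistical queries.** In the model of [2], a query consists of a filter $\chi:\mathbb R^d\to[0,1]$ with $\mathbb E\chi\ge1/N$ and a function $\varphi(x,y)\in[-1,1]$. The oracle returns $\mathbb E[\chi\varphi]/\mathbb E\chi$ up to an additive tolerance $\tau$. Estimating this value from data takes on the order of $\tau^{-2}$ labels, so $\tau^{-2}$ plays the role of the label complexity. Queries about the marginal alone are unnecessary, because the marginal is known.

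## 3 Theoretical analysis of selective sampling in high dimensions

### 3.1 Data distribution

Let $\mathrm{He}_j$ be the monic Hermite polynomials. The generative exponent [5] is the least $k\ge1$ for which $\mathbb E[\mathrm{He}_k(Z)\mid Y]$ is not almost surely zero. It is finite, because $Y$ depends on $Z$ and the Gaussian law is determined by its moments. We can therefore fix a threshold function $\psi(y)=\mathbf 1\{y\le y_0\}$ with
$$
\lambda:=\mathbb E[\psi(Y)\mathrm{He}_k(Z)]\ne0 .
$$

**Regular links.** Let $Z_s=\sqrt{1-s}\,Z+\sqrt s\,g$, where $g\sim\gamma_1$ is independent of $(Z,Y)$. We call the link *regular* if there are constants $c,C>0$ such that
$$
\mathrm{TV}\big((Z,Y),(Z_s,Y)\big)\le Cs^c\qquad\text{for all }s\in(0,1).
$$
Examples include polynomial or Lipschitz responses with Gaussian noise, and noiseless classification by a finite union of intervals (Appendix A.2). The link is fixed throughout, and implicit constants may depend on it.

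### 3.2 Warm-up: synthesized versus selected inputs

Suppose that we could label points $x\sim\mathcal N(\mu,I)$, and put $b=\langle w,\mu\rangle$. A Hermite expansion gives
$$
\mathbb E[\psi(y)(x-\mu)]=\Big(\frac{\lambda\,b^{k-1}}{(k-1)!}+O(b^k)\Big)w .
$$
A random $\mu$ whose norm is a small multiple of $\sqrt d$ makes $|b|$ a small constant with constant probability. An average over $O(d)$ labels then estimates $w$.

Selection among $N$ points can shift the mean by at most $\sqrt{2\log N}$, so it cannot imitate this strategy. However, a learner could also select by norms, by higher moments, or by an arbitrary program that changes after each label. The next results cover all such choices.

### 3.3 Main results for high-dimensional selective sampling

Formal statements and proofs are in Appendix B.

**Theorem 1 (informal).** *Fix a regular link. Suppose that an $(n,N,T)$-learner attains constant overlap in dimension $d$. Then a passive algorithm recovers the direction in dimension*
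$$
m\asymp\frac{d}{\log N\,\log^3 n}
$$
*from $O(n)+m\,\mathrm{polylog}(T)$ samples, in time $\mathrm{poly}(T)$.*

When $T$ is polynomial in $d$, we may take $d=\lceil m\log^5m\rceil$ for large $m$. A passive learner is also an active one, so we obtain an equivalence.

**Corollary.** *For every regular link and every $a\ge1$, constant overlap is attainable in polynomial time with $\tilde O(d^a)$ selectively sampled labels if and only if it is attainable in polynomial time with $\tilde O(d^a)$ random samples.*

In particular, whenever the passive exponent $k/2$ of [5] is optimal, it is also the optimal exponent for selective sampling.

Detection requires neither regularity nor a single index.

**Theorem 2 (informal).** *Suppose that an $(n,N,T)$-learner distinguishes independent labels from every isometric embedding into $\mathbb R^d$ of a given $m$-dimensional labeling rule, with $m$ as above. Then a passive test distinguishes that rule from independent labels with $O(n)$ samples, in time $\mathrm{poly}(T)$.*

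For SQ algorithms we obtain an unconditional lower bound.

**Theorem 3 (informal).** *For every link, an active SQ algorithm that detects the signal or recovers its direction with $q$ queries needs*
$$
\tau^{-2}\gtrsim\Big(\frac{d}{\log N\,\log^4(qd)}\Big)^{k/2}.
$$

This bound is $d^{k/2-o(1)}$ whenever $N$ and $q$ are at most $\exp(d^{o(1)})$. For detection with even $k$, the power of $d/\log N$ is optimal (Appendix D.2).

### 3.4 Proof sketch and interpretation

**Proof intuition.** We embed the passive problem in a random $m$-dimensional subspace of $\mathbb R^d$ and hide the subspace from the learner. A labeled point $(z,y)$ fixes only $m$ coordinates. We can redraw the other $d-m$ coordinates until the learner selects the point, and $y$ remains a valid label. Redrawing takes time but uses no further labels.

To reproduce the learner's query distribution, we must also accept $z$ with probability proportional to the projected query density. The original density can be as large as $N$. Our main lemma shows that its projection onto a random subspace exceeds $2$ with negligible probability. Rejection sampling therefore uses a constant number of passive samples per query.

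The remaining difficulty is that labels leak information about the subspace. They do so only through $w$, so the projection can be badly biased only if the query distribution is biased along $w$. In that case the gradients of the smoothed query density reveal $w$. We can estimate these gradients by running the learner on artificial pools, without any labels.

**Interpretation of the results.** The theorems concern the cost of finding the direction in the first place. Once the direction is roughly known, selection can greatly improve the dependence on the target accuracy, as it does for halfspaces. By that stage the reduction has already obtained the information it needs.

## 4 Discussion and future work

For regular Gaussian single-index models, selective sampling and passive learning have the same polynomial-time label exponent. Any improvement of that exponent by a selective sampler would also be a new passive algorithm.

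Two extensions remain open. First, the reductions do not cover a learner that keeps one pool and lets its successive choices depend on that entire pool in an arbitrary way. Our simulation needs to redraw the candidates for the current round. Second, for multi-index models we treat detection but not recovery of the whole hidden subspace. There, a learner could use the directions it has found to select points that expose the others.

## References

[1] M.-F. Balcan, E. Blais, A. Blum, L. Yang. Active property testing. FOCS, 2012.

[2] M.-F. Balcan, V. Feldman. Statistical active learning algorithms for noise tolerance and differential privacy. *Algorithmica*, 2015.

[3] D. Cohn, L. Atlas, R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.

[4] E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. COLT, 2025.

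[5] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

[6] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 1984.

[7] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. FOCS, 2024.

[8] I. Diakonikolas, D. Kane, M. Ma. Active learning of general halfspaces: Label queries vs membership queries. arXiv:2501.00508.

[9] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.

[10] A. Gajjar et al. Agnostic active learning of single index models with linear sample complexity. arXiv:2405.09312.

[11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

[12] Y. Li, W. M. Tai. Near-optimal active regression of single-index models. arXiv:2502.18213.

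[13] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

[14] H. Robbins, E. Pitman. Application of the method of mixtures to quadratic forms in normal variates. *Annals of Mathematical Statistics*, 1949.

[15] S. Sabato, T. Hess. Interactive algorithms: From pool to stream. COLT, 2016.

## A Discussion of assumptions

### A.1 Greedy querying of a fixed pool

Consider a learner with one i.i.d. pool of size $N_0\ge n$. In each round it computes a score function from its coins and labeled points, and queries the remaining point of highest score. Ties are broken by independent uniform tags. We emulate this learner with fresh pools, in the spirit of Sabato and Hess [15].

Let $A_t$ be the set of tagged points that rank below the winner in every round before $t$. By induction, given the coins and the queried tagged points with their labels, the remaining $N_0-t+1$ points are i.i.d. conditioned on $A_t$. We may therefore replace them with the first $N_0-t+1$ points of a fresh pool that lie in $A_t$.

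Given the past, $\Pr(A_{t+1})/\Pr(A_t)$ is the maximum of $N_0-t+1$ uniform variables. Hence $\Pr(A_2),\Pr(A_3),\dots$ are distributed as the decreasing order statistics of $N_0$ uniform variables. With probability at least $1-\delta$, all of them exceed $\delta/N_0$.

When $\Pr(A_t)\ge\delta/N_0$, Markov's inequality shows that $N=\lceil nN_0^2/\delta^2\rceil$ fresh points suffice in round $t$, except with probability $\delta/n$. The emulation thus has total variation error at most $2\delta$.

### A.2 Regular links

The pair $(Z,Z_s)$ is exchangeable. The distance in the definition of regularity is therefore at most the expected total variation distance between the label laws at $Z$ and at $Z_s$.

For $Y=f(Z)$ plus independent Gaussian noise, this is $O(\mathbb E|f(Z)-f(Z_s)|)$, which is $O(\sqrt s)$ for polynomial or Lipschitz $f$. For a finite union of intervals, it is at most the probability that an endpoint separates $Z$ from $Z_s$, which is again $O(\sqrt s)$.

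## B Formal statements and proofs of the main results

An *isometry* is a matrix $U\in\mathbb R^{d\times m}$ with orthonormal columns. A *labeling rule* $\pi$ on $\mathbb R^m$ specifies the law of $y$ given $z$. Its embedding $\pi_U$ labels $x\in\mathbb R^d$ according to $\pi(\cdot\mid U^\top x)$. The single-index rule with direction $v$ embeds as the rule with the same link and direction $Uv$. Logarithms are natural, and $L=\log(eN)$.

### B.1 Formal statements

In Theorems 4 and 5 we assume
$$
p=\lceil4\log(1000n)\rceil,\qquad 2\le m\le\frac{d}{10^4p^3L}.\tag{1}
$$
Note that $(3/4)^p\le1/(1000n)$.

**Theorem 4 (Recovery).** *Fix a regular link with generative exponent $k$ and a constant $\rho>0$. Suppose that, for every unit $w\in\mathbb R^d$, an $(n,N,T)$-learner attains overlap at least $\rho$ with probability at least $1/2$. Then for every $\varepsilon\in(0,1)$ there is a passive algorithm that uses*
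$$
2000n+O(m\varepsilon^{-2}\log^{3k}T)
$$
*samples and $\mathrm{poly}(T,1/\varepsilon)$ time and has the following guarantee. For every unit $v\in\mathbb R^m$, given samples from $P_v$, it outputs $\hat v$ with $\min(\|\hat v-v\|,\|\hat v+v\|)\le\varepsilon$ with probability at least $0.9$.*

**Theorem 5 (Detection).** *Let $\mathcal F$ be any family of labeling rules on $\mathbb R^m$. Under the null hypothesis, labels are independent of inputs and have a fixed law. Suppose that an $(n,N,T)$-learner tests the null against all embeddings $\pi_U$ with $\pi\in\mathcal F$, with both error probabilities at most $\alpha$. Then there is a passive test of the null against $\mathcal F$ that uses $400n$ samples and $\mathrm{poly}(T)$ time, with both error probabilities at most $\alpha+0.02$.*

**Theorem 6 (Active SQ lower bound).** *Consider any link with generative exponent $k$, and let $d\ge20$. Suppose that an active SQ algorithm makes at most $q\ge1$ queries of tolerance $\tau$ and filter mass at least $1/N$. Suppose that it attains overlap $1/2$, or distinguishes $P_w$ from $P_0$, with probability at least $2/3$ for every $w$ and every valid oracle. Then*
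$$
\tau\le C_k\Big(\frac{L\log^4(qd)}{d}\Big)^{k/4},
$$
*where $C_k$ depends only on $k$.*

### B.2 Main lemmas

For a bounded function $h\ge0$ on $\mathbb R^d$, define
$$
h_U(z)=\mathbb E_{g\sim\gamma_d}\,h\big(Uz+(I-UU^\top)g\big),\qquad
\kappa(h,U)=\mathbb E_{z\sim\gamma_m}\big[h_U(z)\mathbf 1\{h_U(z)>2\}\big].
$$
If $x$ has density $h$ with respect to $\gamma_d$, then $U^\top x$ has density $h_U$ with respect to $\gamma_m$.

**Lemma 7 (Random projection erases selection bias).** *Let $m\ge1$ and $p\ge2$ be integers with $d\ge10^4mp^3L$. Let $h:\mathbb R^d\to[0,N]$ satisfy $\mathbb E_{\gamma_d}h\le1$. For a uniformly random isometry $U$ and an independent $z\sim\gamma_m$,*
$$
\mathbb E\,h_U(z)^p\le4 .
$$
*In particular, $\mathbb E_U\kappa(h,U)\le8\cdot2^{-p}$.*

The approximate Gaussianity of typical projections is classical [6]. The closest result we know is the sampling theorem of Klartag and Regev [11], which uses hypercontractivity to control the measure of a spherical set on a random linear subspace. Lemma 7 concerns random affine slices of Gaussian space.

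**Lemma 8 (Simulation).** *Fix an $(n,N,T)$-learner, an isometry $U$ and an integer $p\ge1$. There is a $\mathrm{poly}(T,p)$-time procedure that reads at most $400n$ passive samples from an unknown rule $\pi$ and builds a history round by round. It may stop early, either by raising an alarm or by running out of samples. For every $\pi$:*

*(a) For each $t$ and each set of $t$-round histories, the procedure reaches that set with at most the probability that a true run under $\pi_U$ does.*

*(b) At a history with query density $h$, the probability of an alarm is at most $\kappa(h,U)+e^{-p}$.*

*(c) The procedure runs out of samples with probability at most $0.01$.*

For the last lemma, let $f:\mathbb R^d\to[0,N]$ have Gaussian mean $1$, and define
$$
F_t(x)=\mathbb E_g f(x+\sqrt{1-t}\,g),\qquad
G_t(x)=\mathbb E_g\big[f(x+\sqrt{1-t}\,g)\,g\big]=\sqrt{1-t}\,\nabla F_t(x).
$$
The vector $G_t$ points along the Föllmer drift [9] of $f$.

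**Lemma 9 (Biased queries reveal the direction).** *We have $\|G_t(x)\|\le\sqrt{2L}\,(1+F_t(x))$ for all $t<1$ and all $x$. Now let $\beta\in(0,1)$ and $s=e^{-S}$ with $S\ge1$, and set*
$$
h(x)=F_{1-s}(\sqrt{1-s}\,x),\qquad \xi=\big(200\,S\log(2N/\beta)\big)^{-1/2}.
$$
*For a unit vector $w$, put $\phi(\zeta)=\mathbb E_{\gamma_d}[h(x)\mid\langle w,x\rangle=\zeta]$, and suppose that*
$$
\mathbb E\big[\phi(Z)\mathbf 1\{\phi(Z)>3/2\}\big]\ge\beta.\tag{2}
$$
*Draw $t\in[0,1-s]$ with density $1/(S(1-t))$, and then draw $x\sim\mathcal N(0,tI)$. With probability at least $\beta/(32N^3S)$,*
$$
|\langle w,G_t(x)\rangle|>\xi\,(1+F_t(x)).\tag{3}
$$

### B.3 Proof of Theorem 5

Draw $U$ uniformly and run the simulation. Reject the null if it stops early, and otherwise return the learner's decision. By Lemma 8(a), the error under any $\pi\in\mathcal F$ is at most $\alpha$.

Under the null, the history of a true run is independent of $U$. Lemma 7 and Lemma 8(a,b) then bound the total probability of an alarm by
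$$
n(8\cdot2^{-p}+e^{-p})\le9n(3/4)^p<0.01 .
$$
Running out of samples has probability at most $0.01$. Completing the run with a wrong decision has probability at most $\alpha$. ∎

### B.4 Proof of Theorem 4

**Step 1: Smoothing the learner.** Modify the learner so that it sees $\sqrt{1-s}\,x_j+\sqrt s\,g_j$ in place of each pool point $x_j$, with fresh Gaussian $g_j$. Imagine that all $nN$ points are labeled in advance. By regularity, each perturbed point and its label have a joint law within total variation $Cs^c$ of $P_w$.

Choose $s=e^{-S}$ with $1\le S=O(\log T)$ so that $nNCs^c\le0.01$. The modified learner then fails with probability at most $0.51$. Its query density is the function $h$ of Lemma 9, where $f$ is the query density of the original learner at the corresponding history.

Draw $U$ uniformly, put $w=Uv$, and simulate the modified learner by Lemma 8. Call a history *informed* if (2) holds with $\beta=1/(100n)$.

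**Step 2: Alarms at uninformed histories are rare.** In a true run, the law of the history depends on $U$ only through $w$. Given $w$ and the history, the restriction of $U$ to $v^\perp$ is therefore a uniformly random isometry into $w^\perp$.

Fix $w$ and an uninformed history, and write $z=\zeta v+z'$ with $z'\perp v$. For each $U$, the mean of $h_U(z)$ over $z'$ is $\phi(\zeta)$. The values of $\zeta$ with $\phi(\zeta)>3/2$ thus contribute at most $\beta$ to $\kappa(h,U)$.

For every other $\zeta$, apply Lemma 7 in dimensions $(d-1,m-1)$ to the function $\frac23h(\zeta w+\cdot)$ on $w^\perp$. It gives $\mathbb E_{U,z'}h_U(z)^p\le4(3/2)^p$. Hence
$$
\mathbb E_U\kappa(h,U)\le\beta+2^{1-p}\cdot4(3/2)^p=\beta+8(3/4)^p .
$$
By Lemma 8(a,b), the probability of an alarm at an uninformed history is at most $n(\beta+9(3/4)^p)\le0.02$.

**Step 3: Producing a list of candidates.** If the simulation completes, the list consists of the learner's output. If it raises an alarm, we estimate vectors $G_t(x)$ at the current history as follows.

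To estimate $f(x)$, insert $x$ at a uniform position in a fresh pool and run one round of the original learner. Return $N$ if that position is chosen and $0$ otherwise. This estimate is unbiased and needs no label. It gives an unbiased estimate of $G_t(x)$ with second moment at most $N^2d$. An average $\hat G$ of $\lceil8N^2d/\xi^2\rceil$ copies is within $\xi/2$ of $G_t(x)$ with probability at least $1/2$.

If this event and (3) both hold, then
$$
|\langle w,\hat G\rangle|\ge\tfrac\xi2(1+F_t(x)),\qquad\|\hat G\|\le2\sqrt L\,(1+F_t(x)).
$$
So $\hat G$ has overlap at least $\xi/(4\sqrt L)$. We list the estimates from $O(N^3S/\beta)$ independent draws of $(t,x)$. By Lemma 9, at an informed history one of them has this overlap with probability at least $0.99$.

Apply $U^\top$ to each candidate, discard zero vectors, and normalize. Since $\langle U^\top u,v\rangle=\langle u,w\rangle$ and $\|U^\top u\|\le\|u\|$, overlaps do not decrease. Put $\rho_1=\min(\rho,\xi/(4\sqrt L))$, so that $\rho_1^{-2}=O(\log^3T)$. The list lacks a vector of overlap at least $\rho_1$ with probability at most
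$$
0.51+0.01+0.02+0.01=0.55 .
$$
The four terms account for a bad output, running out of samples, an uninformed alarm, and failed gradient estimation.

Merge the lists from five independent runs. This uses at most $2000n$ samples. The merged list has size $\mathrm{poly}(T)$ and fails with probability below $0.06$.

**Step 4: Refining the list.** We apply one step of tensor power iteration, as in [5]. For every $u\ne0$, the standard conditional expectation formula for Hermite polynomials gives
$$
\mathbb E\big[\psi(y)\|u\|^k\mathrm{He}_k(\langle u,z\rangle/\|u\|)\big]=\lambda\langle u,v\rangle^k .
$$
Differentiating at a unit vector $u$ yields
$$
\mathbb E\Big[\psi(y)\big(\mathrm{He}_{k-1}(\langle u,z\rangle)z-(k-1)\mathrm{He}_{k-2}(\langle u,z\rangle)u\big)\Big]=\lambda\langle u,v\rangle^{k-1}v,\tag{4}
$$
where the second term on the left is absent for $k=1$.

Each coordinate inside this expectation has variance $O_k(1)$. Apply coordinatewise median-of-means to one fresh sample of size $O(m\varepsilon^{-2}\rho_1^{2-2k}\log T)$. With probability $0.99$, this estimates (4) for all candidates simultaneously, with Euclidean error at most $\varepsilon|\lambda|\rho_1^{k-1}/4$.

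Choose the estimate of largest norm. The vector it estimates is a multiple of $v$ with norm at least $|\lambda|\rho_1^{k-1}/2$. After normalization, the estimate is therefore within $\varepsilon$ of $v$ or $-v$. ∎

### B.5 Proof of Theorem 6

Put $\ell=\log(qd)$ and suppose that $\tau>C_k(L\ell^4/d)^{k/4}$ for a large constant $C_k\ge1$. In particular, $\tau\ge d^{-k/4}$. For a query $(\chi,\varphi)$, put $h=\chi/\mathbb E\chi\le N$.

We claim that the *null answer* $\mathbb E_{P_0}[h\varphi]$ is invalid for at most a $1/(10q)$ fraction of directions $w$. This is trivial if $\tau\ge2$. Otherwise, for this proof only, set
$$
p=\lceil2k\ell\rceil+10,\qquad m=\lfloor d/(10^4p^3L)\rfloor .
$$
Since $\tau<2$ and $C_k$ is large, we have $m\ge32p$.

**Step 1: Reducing to a bounded passive query.** Write a uniform $w$ as $Uv$, with $U$ and $v$ independent and uniform. Define
$$
\Phi_U(z,y)=\mathbf 1\{h_U(z)\le2\}\;\mathbb E_{x\sim\gamma_d}\big[h(x)\varphi(x,y)\mid U^\top x=z\big].
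$$
Then $|\Phi_U|\le2$. Its means under $P_v$ and the $m$-dimensional null are within $\kappa(h,U)$ of the means of $h\varphi$ under $P_w$ and the $d$-dimensional null, respectively. By Lemma 7 and Markov's inequality, $\kappa(h,U)\le\tau/4$ except with probability $32\cdot2^{-p}/\tau$.

**Step 2: Bounding the passive query.** We use the pairwise correlation calculation that underlies the passive bound of [5]. Fix $U$, and let $\mathcal V$ be the set of $v$ with $\mathbb E_{P_v}\Phi_U-\mathbb E_{P_0}\Phi_U>\tau/2$. Suppose that $\mathcal V$ has measure at least $2^{-p}$. Let $P_{\mathcal V}$ be the average of $P_v$ over $\mathcal V$. Cauchy–Schwarz gives $\tau^2\le16\chi^2(P_{\mathcal V}\|P_0)$.

Let $H_j=\mathrm{He}_j/\sqrt{j!}$ and $c_j(y)=\mathbb E[H_j(Z)\mid Y=y]$. Then $\mathbb Ec_j^2\le1$, and $c_j=0$ for $1\le j<k$. By Mehler's formula, the likelihood ratio of the link $(Z_s,Y)$ is the $L^2(P_0)$ series
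$$
\sum_{j\ge0}(1-s)^{j/2}c_j(y)H_j(\langle v,z\rangle).
$$
Let $t=\langle v,v'\rangle$ for independent uniform $v,v'\in\mathcal V$. For the smoothed link, orthogonality bounds the $\chi^2$ divergence by $\mathbb E\sum_{j\ge k}|t|^j$. This divergence is weakly lower semicontinuous, so letting $s\to0$ gives
$$
\chi^2(P_{\mathcal V}\|P_0)\le\mathbb E\frac{|t|^k}{1-|t|}.
$$

Put $t_0=\sqrt{8p/m}\le1/2$. If $v'$ were uniform on the whole sphere, we would have $\Pr(|t|>t_0)\le2e^{-4p}$ and
$$
\mathbb E(1-|t|)^{-2}\le4\,\mathbb E(1-t^2)^{-2}=\frac{4(m-2)(m-4)}{(m-3)(m-5)}\le12 .
$$
Restricting $v'$ to $\mathcal V$ multiplies its density by at most $2^p$. Splitting at $t_0$ and applying Cauchy–Schwarz gives
$$
\tau^2\le16\big(2t_0^k+2^p\sqrt{24}\,e^{-2p}\big)=O_k\big((L\ell^4/d)^{k/2}\big).
$$
This is a contradiction for large $C_k$. So $\mathcal V$ has measure below $2^{-p}$, and the same holds for negative deviations. The null answer is thus invalid with probability at most $(32/\tau+2)2^{-p}\le1/(10q)$, which proves the claim.

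**Step 3: Handling adaptivity.** Let the oracle return the null answer whenever it is valid. Fix the algorithm's coins and consider the queries it makes when it receives only null answers. For a uniform $w$, all these answers are valid with probability at least $0.9$. The output then agrees with one that does not depend on $w$.

Recovery therefore succeeds with probability at most $0.1+2e^{-d/8}<2/3$. Likewise, a test that accepts $P_0$ with probability $2/3$ errs under some $P_w$ with probability at least $2/3-0.1>1/3$. ∎

## C Proofs of the main lemmas

### C.1 Proof of Lemma 7

For $r>1$, let $D_r(\mathbb Q\|\mathbb P)=\frac1{r-1}\log\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^r$ be the Rényi divergence. It is additive over product measures. The following estimate is proved in Appendix D.1.

**Lemma 10.** *Let $a,b,\sigma>0$ and $r>1$ satisfy $r|b-a|\le a/2$ and $r|\sigma^2-1|\le1/2$. Then*
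$$
D_r(\chi^2_b\,\|\,\sigma^2\chi^2_a)\le2r\Big(\frac{(b-a)^2}{a^2}+\frac{(b-a\sigma^2)^2}{a}\Big).
$$
*In particular, $D_r(\mathcal N(0,1)\|\mathcal N(0,\sigma^2))\le2r(\sigma^2-1)^2$.*

Put $\eta=m/d$ and $K=pL$, so that $\eta p^3L\le10^{-4}$. Define $\Pi=\prod_{i=1}^ph(x_i)\le e^K$. The moment to be bounded is $\mathbb E_{\mathbb Q}\Pi$, where $\mathbb Q$ is the joint law of
$$
x_i=Uz+(I-UU^\top)g_i,\qquad i=1,\dots,p,
$$
and the $g_i$ are independent standard Gaussians. We compare $\mathbb Q$ with the joint law $\mathbb P$ of $x_i=\sqrt\eta\,g_0+\sqrt{1-\eta}\,g_i$.

**Step 1: Bounding the moment under $\mathbb P$.** Gaussian hypercontractivity [13] states that the function $x\mapsto\mathbb E_gh(\sqrt\eta\,x+\sqrt{1-\eta}\,g)$ has $L^p(\gamma_d)$ norm at most $\|h\|_{1+\eta(p-1)}$. Since $h\le N$ and $\mathbb Eh\le1$,
$$
\mathbb E_{\mathbb P}\Pi\le N^{\eta p(p-1)}\le e^{0.01}.\tag{5}
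$$

**Step 2: Reducing both laws to product measures.** Multiply the matrix $[x_1,\dots,x_p]$ on the right by a fixed orthogonal matrix whose last column is $(1,\dots,1)^\top/\sqrt p$. Write the result as $VR$, where $V$ has orthonormal columns and $R$ is upper triangular with positive diagonal.

Both laws are invariant under orthogonal maps of $\mathbb R^d$. Under either law, $V$ is therefore uniform and independent of $R$. After averaging over $V$, we may regard $\Pi$ as a function of $R$ with values in $[0,e^K]$.

Under $\mathbb P$, the transformed columns are independent with laws $\mathcal N(0,\sigma_j^2I)$. Here $\sigma_j^2=1-\eta$ for $j<p$, and $\sigma_p^2=1+(p-1)\eta$. Under $\mathbb Q$, given $U$, they are independent standard Gaussians in the orthogonal complement of the range of $U$, with $\sqrt p\,Uz$ added to the last column. Gram–Schmidt orthogonalization shows that in both cases $R$ has independent entries, with the following laws.

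| Entry | Under $\mathbb P$ | Under $\mathbb Q$ |
|---|---|---|
| $R_{ij}$, $i<j$ | $\mathcal N(0,\sigma_j^2)$ | $\mathcal N(0,1)$ |
| $R_{jj}^2$, $j<p$ | $\sigma_j^2\chi^2_{d-j+1}$ | $\chi^2_{d-m-j+1}$ |
| $R_{pp}^2$ | $\sigma_p^2\chi^2_{d-p+1}$ | $\chi^2_{d-m-p+1}+p\chi^2_m$ |

Following [14], let $J$ be negative binomial with generating function $\mathbb Eu^J=(p-(p-1)u)^{-m/2}$. Both $\chi^2_{m+2J}$ and $p\chi^2_m$ have Laplace transform $(1+2pt)^{-m/2}$. Hence the law of $R$ under $\mathbb Q$ is a mixture of product laws $\mathbb Q_J$, in which $R_{pp}^2\sim\chi^2_{d-p+1+2J}$.

**Step 3: Changing measure for fixed $J$.** Put
$$
\Delta=2J-m(p-1),\qquad r=\min\big(2K,\ \sqrt{Kd}/|\Delta|\big),
$$
with $r=2K$ if $\Delta=0$. Suppose first that $r>1$. We have $rp\eta\le10^{-4}$ and $r|\Delta|\le d/100$, and every diagonal entry has $a=d-j+1\ge d/2$. So Lemma 10 applies to every entry.

- The off-diagonal entries contribute at most $rp^4\eta^2$ in total.
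- For a diagonal entry with $j<p$, we have $|b-a|=m$ and $|b-a\sigma_j^2|=(j-1)\eta$. These entries contribute at most $10rp\eta^2$ in total.
- For the last entry, $|b-a|\le|\Delta|+mp$ and $b-a\sigma_p^2=\Delta+(p-1)^2\eta$. It contributes at most $9r\Delta^2/d+17rp^2\eta^2$.

Summing gives $D_r(\mathbb Q_J\|\mathbb P)\le0.01+9r\Delta^2/d$. By Hölder's inequality and $\Pi\le e^K$,
$$
\mathbb E_{\mathbb Q_J}\Pi\le e^{D_r(\mathbb Q_J\|\mathbb P)+K/r}\,(\mathbb E_{\mathbb P}\Pi)^{1-1/r}.
$$
Our choice of $r$ gives $r\Delta^2/d\le|\Delta|\sqrt{K/d}$ and $K/r\le\frac12+|\Delta|\sqrt{K/d}$. Together with (5), this yields
$$
\mathbb E_{\mathbb Q_J}\Pi\le\exp\big(0.52+10|\Delta|\sqrt{K/d}\big).\tag{6}
$$
If $r\le1$, then $|\Delta|\ge\sqrt{Kd}$, and (6) follows directly from $\Pi\le e^K$.

**Step 4: Averaging over $J$.** Let $t=\pm10\sqrt{K/d}$, so that $p|t|\le0.1$. The number $u=(p-1)(e^{2t}-1)$ satisfies $|u|\le4p|t|\le0.4$. Using $-\log(1-u)\le u+u^2$ and $e^{2t}-1\le2t+4t^2$, we get
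$$
\log\mathbb Ee^{t\Delta}=\frac m2\big(-\log(1-u)-2t(p-1)\big)\le10mp^2t^2\le0.1 .
$$
Averaging (6) now gives $\mathbb E_{\mathbb Q}\Pi\le2e^{0.62}<4$. The bound on $\kappa$ follows from $h_U\mathbf 1\{h_U>2\}\le2^{1-p}h_U^p$. ∎

### C.2 Proof of Lemma 8

Fix a history with query density $h$. A *trial at $z$* draws a uniform index $j\in\{1,\dots,N\}$ and sets $x_j=Uz+(I-UU^\top)g$ for a fresh Gaussian $g$. It draws the rest of the pool and the learner's coins afresh, and runs the learner until it chooses $I$. The trial is a *hit* if $I=j$. This has probability $h_U(z)/N$.

We simulate one round in two stages.

1. **Check.** Run the learner on an ordinary fresh pool, without supplying a label. Perform $2pN-1$ trials at $U^\top x_I$. Raise an alarm if at least $8p$ of them are hits. Otherwise discard this run and these trials.
2. **Sample.** Read a passive sample $(z,y)$ and perform $2pN$ trials at $z$. Let $H$ be the number of hits. If $H\le8p$, then with probability $H/(8p)$ choose a uniform hit and append its pool, its coins and the label $y$ to the history. If nothing is appended, repeat this stage.

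First ignore the limit on samples. Let $\nu$ be the law of the pool, coins and label in a true round under $\pi_U$. Define
$$
a(z)=\Pr\big(\mathrm{Bin}(2pN-1,\,h_U(z)/N)\le8p-1\big),\qquad\bar a=\int a(U^\top x_I)\,d\nu .
$$
The check passes with probability $\bar a$.

Consider one trial in one pass of the sampling stage. Since $z\sim\gamma_m$, its pool is i.i.d. Gaussian and independent of $j$. Moreover, $y$ has the correct conditional law for $x_j$. Restricted to the event of a hit, its pool, coins and label therefore have the sub-probability law $\nu/N$.

Given $z$, the other trials are independent of this trial and of $y$. A hit is thus appended with probability $a(z)/(8p)$. Summing over the $2pN$ trials, one pass appends an outcome with sub-probability law $\frac14a(U^\top x_I)\,d\nu$.

Consequently, the whole round, including the check, has sub-probability law
$$
\bar a\cdot\frac{a(U^\top x_I)\,d\nu}{\bar a}=a(U^\top x_I)\,d\nu\le d\nu .
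$$
It reads $\bar a\cdot4/\bar a=4$ samples in expectation. If $\bar a=0$, it raises an alarm and reads none.

Induction over rounds proves (a), since imposing a limit on samples only removes mass. Markov's inequality with the limit $400n$ proves (c).

Finally, the alarm probability is $\mathbb E_z[h_U(z)(1-a(z))]$. When $h_U(z)\le2$, the binomial variable has mean at most $4p$, and Chernoff's bound gives $1-a(z)\le e^{-4p/3}$. This proves (b). ∎

### C.3 Proof of Lemma 9

**Bounding the gradient.** Write $F=F_t(x)$, and assume $F>0$, since otherwise $G_t(x)=0$. The vector $\mu=G_t(x)/F$ is the mean of a law whose Gaussian density is at most $N/F$. Jensen's inequality, applied to $g\mapsto e^{\langle\mu,g\rangle}$ under this law, gives $e^{\|\mu\|^2}\le(N/F)e^{\|\mu\|^2/2}$. Therefore
$$
\|G_t(x)\|\le F\sqrt{2\log(N/F)}\le\sqrt{2L}\,(1+F).
$$
We also have $\|G_t(x)\|\le N$ directly from the definition.

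**Finding a correlated gradient.** Let $B_t$ be a standard Brownian motion in $\mathbb R^d$, and put $W_t=\langle w,B_t\rangle$. On $[0,1-s]$, consider the continuous martingale
$$
M_t=\mathbb E[f(B_1)\mid W_t]=\mathbb E[F_t(B_t)\mid W_t].
$$
It starts at $1$ and ends at $\phi(W_{1-s}/\sqrt{1-s})$. By (2) and $\phi\le N$, it reaches $3/2$ with probability at least $\beta/N$. Itô's formula gives
$$
dM_t=\frac{\mathbb E[\langle w,G_t(B_t)\rangle\mid W_t]}{\sqrt{1-t}}\,dW_t .
$$

Let $E_t$ be the event that (3) holds at $x=B_t$. The probability that we must bound from below is
$$
\theta=\frac1S\int_0^{1-s}\frac{\Pr(E_t)}{1-t}\,dt .
$$
Split the conditional expectation in $dM_t$ over the complement of $E_t$ and over $E_t$. This gives $M=1+M'+M''$ for two continuous martingales that start at zero. Their integrands are bounded in absolute value by
$$
\frac{\xi(1+M_t)}{\sqrt{1-t}}\qquad\text{and}\qquad\frac{N\Pr(E_t\mid W_t)}{\sqrt{1-t}},
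$$
respectively.

When $M$ first reaches $3/2$, one of $M'$ and $M''$ is at least $1/4$. Up to that time, $M'$ has quadratic variation at most $(5\xi/2)^2S$. By the exponential martingale inequality, it reaches $1/4$ by then with probability at most
$$
\exp\big(-1/(200\xi^2S)\big)=\beta/(2N).
$$
By Doob's inequality and the Itô isometry, $M''$ reaches $1/4$ with probability at most $16N^2S\theta$. Hence $\beta/N\le\beta/(2N)+16N^2S\theta$, which gives $\theta\ge\beta/(32N^3S)$. ∎

## D Technical proofs

### D.1 Proof of Lemma 10

Consider the gamma laws with shape and rate
$$
\alpha_t=\frac{a+t(b-a)}2,\qquad\beta_t=\frac{1+t(\sigma^2-1)}{2\sigma^2}.
$$
At $t=0$ and $t=1$ these are $\sigma^2\chi_a^2$ and $\chi_b^2$. On $[0,r]$, the assumptions give $\alpha_t\ge a/4$ and $\beta_t\ge1/(4\sigma^2)$.

Let $A(t)=\log\Gamma(\alpha_t)-\alpha_t\log\beta_t$. Direct integration and the mean value theorem for divided differences give
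$$
D_r=\frac{A(r)-rA(1)+(r-1)A(0)}{r-1}\le\frac r2\max_{[0,r]}A''.
$$
With dots denoting derivatives in $t$,
$$
A''=\dot\alpha^2\Big((\log\Gamma)''(\alpha)-\frac1\alpha\Big)+\frac{(\dot\alpha\beta-\alpha\dot\beta)^2}{\alpha\beta^2}.
$$
We have $(\log\Gamma)''(\alpha)=\sum_{j\ge0}(\alpha+j)^{-2}\le\alpha^{-1}+\alpha^{-2}$. Also, $\dot\alpha\beta-\alpha\dot\beta$ is constant and equals $(b-a\sigma^2)/(4\sigma^2)$. Hence
$$
A''\le\frac{4(b-a)^2}{a^2}+\frac{4(b-a\sigma^2)^2}{a},
$$
which proves the first claim. The Gaussian bound is the case $a=b=1$, because the sign of a centered Gaussian is uniform and independent of its square. ∎

### D.2 Sharpness of the dependence on the pool size

Let $k$ be even, let $d\to\infty$, and suppose that $k\log d\le\log N=o(d)$. We show that one active query with tolerance of order $(\log N/d)^{k/4}$ distinguishes $P_w$ from $P_0$.

Put $s=\frac12\sqrt{\log N/d}$, and let $f$ be the density of $\mathcal N(0,(1-s)I)$ with respect to $\gamma_d$. Then $\mathbb Ef^2=(1-s^2)^{-d/2}\le N^{1/4}$, so $\mathbb E[f\mathbf 1\{f>N/2\}]\le2N^{-3/4}$. The filter $\chi=\min(1,2f/N)$ therefore has mass at least $1/N$. It selects a law within total variation $O(N^{-3/4})=o(s^{k/2})$ of $\mathcal N(0,(1-s)I)$.

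Under the latter input law and the single-index labeling rule, the mean of $\psi(y)$ differs from its null value by
$$
\sum_{j\ge1}\frac{(-s/2)^j}{j!}\,\mathbb E[\psi(Y)\mathrm{He}_{2j}(Z)]=\frac{\lambda(-s/2)^{k/2}}{(k/2)!}+O(s^{k/2+1}).
$$
A sufficiently small constant multiple of $s^{k/2}$ is thus an adequate tolerance. This matches Theorem 6 up to a factor $O(\log^kd)$. ∎
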